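# Optimal Cohesion in Networks using Delayed Self Reinforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that must stay together while moving to a new consensus value cannot move arbitrarily fast. Delayed self reinforcement (DSR) is known to improve such cohesion, but the best achievable cohesion has been unknown. This work considers integrator agents that share one update law, receive the usual consensus signal with latency $\tau$, and follow a source whose trajectory can be designed. The task is a unit transition, with bounded overshoot, in which no two agents ever differ by more than $\Delta$. There are three main results.

1. Consider any fixed rooted digraph with at least three distinct pinned-Laplacian eigenvalues and an agent that is not linked to the source. As $\Delta\to0$, the least settling time over all stabilizing linear time-invariant laws is asymptotic to $\frac{4\tau}{\pi^2\chi}\ln^2(1/\Delta)$, where $\chi$ is determined by the eigenvalues. DSR with several delays attains this limit.
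2. On all time-varying networks for which standard consensus has peak disturbance gain at most $h$, an explicit linear DSR law needs time $O(h\ln^2(1/\Delta))$, whatever the number of agents.
3. On the same networks, a nonlinear DSR law with two delays needs only $O(h\ln(1/\Delta))$.

For $h\ge 2e\tau$, the second order is optimal among linear time-invariant laws that stabilize the class. The third is then optimal among causal laws that at most double the peak response of standard consensus.

## 1 Introduction

This work determines how quickly a multi-agent network can change its consensus value while remaining cohesive. The question arises when disagreement during a maneuver does harm, for example when robots carry a flexible object [4]. It is difficult because an agent without a link to the source learns about the maneuver only by disagreeing with its neighbors. The quantity to be suppressed is also the only signal available.

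Devasia [1] posed the cohesion problem and proposed delayed self reinforcement (DSR), in which stored measurements replace the neighbor derivatives required by earlier tracking laws [2]. Later work treats network delays [3] and object transport [4]. The guarantee in [1] is proportional to the product of the delay and the peak acceleration, so it improves only as a power of the transition time. That paper leaves jointly connected networks open. To the author's knowledge, neither the optimal tradeoff nor its order has been found since.

Sharp limits are known for the asymptotic convergence rate. For an interval of eigenvalues, one step of memory is already optimal [5,6]. The proof in [6] uses gain-margin theory, whose link with hyperbolic metrics is developed in [7]. Related function theory underlies simultaneous stabilization [8]. The present work borrows from this literature the view of a stabilizing law as a function that omits the spectrum. However, a convergence rate does not measure disagreement during a transition.

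Other limits concern disturbance growth along strings [9], stationary noise in large lattices [10], and loss of stability as networks grow [11]. The closest in mechanism come from optics, where a causal filter that advances a given pulse must have large gain outside the pulse spectrum [12]. In the main problem studied here, the trajectory is free and no gain bound is imposed. The restriction comes from network stability alone.

The main contribution is the exact asymptotic solution for a common linear law (Theorem 1). The least settling time $T^*(\Delta)$ compatible with disagreement $\Delta$ satisfies

$$
T^*(\Delta)\sim\frac{4\tau}{\pi^2\chi}\ln^2\frac1\Delta,
\qquad \|e^{\chi V}\|=\coth\frac{d_\Omega}{2}.
$$

Here $V$ is integration on $L^2[0,1]$, and $d_\Omega$ is the hyperbolic distance from $0$ to $\infty$ in the sphere punctured at the eigenvalues. The network must be rooted, with at least three distinct eigenvalues and an agent not linked to the source. The limit holds even if the graph is known exactly, and multi-delay DSR attains it. Theorem 2 obtains the same order on time-varying networks, including jointly connected networks with small latency. Theorem 3 shows that a nonlinear DSR law removes the square.

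## 2 Optimal-cohesion problem

### 2.1 Graph-based response dynamics

Consider $n\ge2$ agents $\dot z_i=u_i$ and a source $z_s$. With weights $w_{ik}\ge0$ and $B_i\ge0$, the network signal of agent $i$ is

$$
y_i=\sum_k w_{ik}(z_k-z_i)+B_i(z_s-z_i),
\qquad\text{i.e.,}\qquad Y=K(z_s\mathbf 1-Z), \tag{1}
$$

where $K$ is the pinned Laplacian. All signals vanish for $t<0$.

The input $u_i(t)$ may depend on $z_i$ up to time $t$ and on $y_i$ up to time $t-\tau$. The latency $\tau>0$ is fixed. Some such constraint is needed, since the tracking-error bound in [1] vanishes with the delay.

**Assumption 1 (Connectivity).** The source reaches every agent by a directed path, and $B_i=0$ for at least one agent.

The eigenvalues of $K$ then lie in the open right half-plane $\mathbb C_+$ [1]. By the Perron–Frobenius theorem one of them, denoted $\lambda_1$, is real.

### 2.2 Quantifying cohesion

A response is a *transition* if $|z_i(t)|\le2$ and $z_i(t)\to1$ for every agent. Its *settling time* $T_s$ is the time after which all agents stay within $0.02$ of $1$. Its *spread* is

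$$
\sup_{t\ge0}\ \max_{i,k}|z_i(t)-z_k(t)| .
$$

The normalized deviation in [1] is at most $n$ times the spread.

### 2.3 Problem: minimize the settling time for a given spread

Hats denote Laplace transforms. A *linear law* is a time-invariant law under which

$$
\hat z_i=G(s)\hat y_i \tag{2}
$$

with the same $G\not\equiv0$ for all agents. The function $G$ is meromorphic in $\mathbb C_+$, and the latency requires $e^{s\tau}G(s)$ to be bounded for large $\operatorname{Re}s$. The order, memory, bandwidth and gain are unrestricted.

**Assumption 2 (Spectral set).** The set $\Lambda\subset\mathbb C_+$ is compact and symmetric about the real axis. It contains the eigenvalues of $K$ and has at least three points.

A linear law is *$\Lambda$-stable* if $1+\lambda G$ has no zero in $\mathbb C_+$ for any $\lambda\in\Lambda$. When $\Lambda$ is the spectrum itself, this is just a necessary condition for stability of the given network. A larger $\Lambda$ describes an uncertain graph.

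The problem is to find $T^*(\Delta)$, the infimum of $T_s$ over all $\Lambda$-stable laws and bounded source trajectories that produce a transition with spread at most $\Delta$.

### 2.4 Graph constant

Let $\Omega$ be the component of $(\mathbb C\cup\{\infty\})\setminus\Lambda$ containing $0$ and $\infty$. By Assumption 2, there is a universal covering $\Phi:\mathbb D\to\Omega$ from the unit disc, normalized by $\Phi(0)=0$ and $\Phi'(0)<0$. Define

$$
\rho=\min\{|a|:\Phi(a)=\infty\}=\tanh(d_\Omega/2),
$$

where $d_\Omega$ is the distance from $0$ to $\infty$ in the hyperbolic metric of curvature $-1$. With $(Vf)(t)=\int_0^t f$ on $L^2[0,1]$, define $\chi>0$ by

$$
\|e^{\chi V}\|=1/\rho. \tag{3}
$$

**Lemma 1 (Properties of the graph constant).** The covering $\Phi$ commutes with conjugation, and $\Phi(\rho)=\infty$. The function $x\mapsto\|e^{xV}\|$ is strictly increasing for $x\ge0$, so Eq. (3) has a unique solution. This solution satisfies

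$$
2\ln(1/\rho)\le\chi\le2(1/\rho-1). \tag{4}
$$

**Proof.** The symmetry of $\Phi$ follows from uniqueness of the normalized covering. Hence the negative real axis, traversed from $0$ to $\infty$, lifts to a segment $[0,\rho']$ and is shortest in its homotopy class. The reflection argument of Jørgensen and Minda [13,14] shows that no other class is shorter, as follows.

Choose a closed disc $\mathcal B\subset\mathbb C_+$ with $\Lambda$ in its interior. Let $\varrho$ be the hyperbolic density of $\Omega$, and let $\varrho^*$ be its pull-back to $\mathcal B$ under reflection in $\partial\mathcal B$. Both satisfy $\nabla^2\ln\varrho=\varrho^2$, and they agree on $\partial\mathcal B$. Moreover, $\varrho\to\infty$ at $\partial\Omega$, while $\varrho^*$ is bounded. A positive maximum of $\ln(\varrho^*/\varrho)$ would be interior and have positive Laplacian, so $\varrho^*\le\varrho$.

Thus reflecting the parts of a path that lie in $\mathcal B$ does not lengthen it. The resulting path lies in the closed exterior of $\mathcal B$, which is simply connected on the sphere. It is therefore homotopic to the negative axis, and $\rho'=\rho$.

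Since $V$ preserves positivity, $\|e^{xV}\|$ is a supremum of power series $\langle e^{xV}f_1,f_2\rangle$ with nonnegative coefficients. It is therefore convex. It equals $1$ at $x=0$ and is at least $\langle e^{xV}1,1\rangle\ge1+x/2$, so it is strictly increasing. Finally, $V+V^*$ is an orthogonal projection, which gives $\|e^{xV}\|\le e^{x/2}$. These two bounds yield Eq. (4). ∎

## 3 Proposed approach

The source trajectory is confined to a narrow frequency band, up to a factor $e^{-L}$. The DSR law is then designed to attenuate the tracking error by $e^{-L}$ in that band.

In this section $c\in(0,\chi/\tau)$ is fixed and $L\to\infty$. The letter $C$ denotes constants independent of $L$.

### 3.1 Source trajectory

Set

$$
M=\lceil L^2\rceil,\quad \omega_0=\frac{\pi c}{2L},\quad \omega_1=\omega_0e^{-L/M},\quad \Theta=L^{7/4},\quad \zeta_k=e^{j\pi(2k-1-M)/(2M)},
$$

and

$$
q(s)=\prod_{k=1}^M\frac{1+s/(\omega_0\zeta_k)}{1+s/(\omega_1\zeta_k)},\qquad
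\hat z_s=\frac{q(s)}{s(1+\Theta s)^2},\qquad
b_0(s)=\frac{e^{-L}}{q(s)}\,\frac{\Theta s}{1+\Theta s}. \tag{5}
$$

The filter $q$ is a ratio of Butterworth polynomials, so

$$
|q(j\omega)|^2=\frac{1+(\omega/\omega_0)^{2M}}{1+(\omega/\omega_1)^{2M}}\in[e^{-2L},1].
$$

Hence $q$ and $b_0$ are real, stable and bounded by $1$ on $\overline{\mathbb C}_+$. Also, $b_0(\infty)=1$.

### 3.2 Delay-based attenuation

For $F$ bounded and holomorphic on some right half-plane, let $[F]$ be the causal operator on $L^2[0,\tau]$ with transfer function $F$. The map $F\mapsto[F]$ preserves sums, products and exponentials. Moreover, $[e^{-s\tau}F]=0$, and $[1/s]$ is unitarily equivalent to $\tau V$.

Sarason's theorem [15], used for delay systems in [16], states that for $F\in H^\infty(\mathbb C_+)$,

$$
\|[F]\|=\min_{Q\in H^\infty}\|F+e^{-s\tau}Q\|_\infty. \tag{6}
$$

**Lemma 2 (Attenuation with delayed information).** There is $r_0\in(\rho,1)$, independent of $L$, with the following property. For all large $L$, some real, stable, strictly proper rational function $N$ satisfies

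$$
b:=\rho+e^{-s\tau}N,\qquad |b|\le r_0|b_0|\quad\text{on }\overline{\mathbb C}_+. \tag{7}
$$

**Proof.** Taking logarithms in Eq. (5) gives $1/b_0=e^{\hat g}$, where

$$
g(t)=\sum_{k=1}^M\int_{\omega_1}^{\omega_0}\zeta_ke^{-x\zeta_kt}\,dx+\int_0^{1/\Theta}e^{-xt}\,dx .
$$

Since $M(\omega_0-\omega_1)\to\pi c/2$ and $M^{-1}\sum_k\zeta_k\to2/\pi$, the kernel $g$ tends to $c$ uniformly on $[0,\tau]$. Therefore the impulse response of $1/b_0-1$ tends to that of $e^{c/s}-1$ uniformly on $[0,\tau]$.

Let $A_L-1$ and $A-1$ be the transforms of these two impulse responses truncated to $[0,\tau]$. Then $\|A_L-A\|_\infty\to0$, and

$$
1/b_0=A_L+e^{-s\tau}R_L .
$$

Here $R_L$ is real, rational and strictly proper. Its poles, with multiplicity, are among those of $1/b_0$, so $b_0R_L$ is stable.

By Lemma 1, $\gamma:=\|[A]\|=\|e^{c\tau V}\|$ lies in $(1,1/\rho)$. Equation (6) provides $Q$ with $\|A+e^{-s\tau}Q\|_\infty=\gamma$, and averaging with $\overline{Q(\bar s)}$ makes it real. Three successive changes make $Q$ rational and strictly proper. Each increases the norm by an arbitrarily small amount.

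(a) Replace $Q(s)$ by $e^{-\epsilon\tau}Q(s+\epsilon)$. This makes $Q$ continuous on $\overline{\mathbb C}_+$, at a cost of at most $\|A-A(\cdot+\epsilon)\|_\infty$.

(b) Multiply $Q$ by $J=(1+s)^{-\epsilon'}$, and write

$$
A+e^{-s\tau}QJ=J(A+e^{-s\tau}Q)+(1-J)A .
$$

Outside a compact set $|A|\le\gamma$, because $A\to1$ at infinity. There it suffices to use $|J|+|1-J|\le1+\pi\epsilon'/2$. On the compact set, $J\to1$ uniformly as $\epsilon'\to0$.

(c) The new $Q$ is continuous and vanishes at infinity. It can therefore be approximated uniformly by real polynomials in $(s-1)/(s+1)$ that vanish at $s=\infty$.

Thus $\rho\|A+e^{-s\tau}Q\|_\infty<r_0$ for some $r_0\in(\rho,1)$. The same inequality holds with $A_L$ for large $L$. Then $b=\rho b_0(A_L+e^{-s\tau}Q)$ satisfies Eq. (7) with $N=\rho b_0(Q-R_L)$. ∎

### 3.3 Multi-delay DSR

Let $\beta=1/\lambda_1$ and $F=\Phi/(\Phi-\lambda_1)$. By Lemma 1, $F$ is holomorphic on $\mathbb D$ with real Taylor coefficients, $F(0)=0$ and $F(\rho)=1$. For $\lambda\in\Lambda$,

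$$
F+(1-F)\beta\lambda=\frac{\Phi-\lambda}{\Phi-\lambda_1}\ne0 .
$$

Let $P$ be a Taylor polynomial of $F$, divided by its value at $\rho$. If its degree $m$ is large enough, compactness gives

$$
P(0)=0,\quad P(\rho)=1,\quad P(x)+(1-P(x))\beta\lambda\ne0\quad(|x|\le r_0,\ \lambda\in\Lambda). \tag{8}
$$

This polynomial does not depend on $L$. Expanding it about $\rho$ yields

$$
W(s):=1-P(b(s))=\sum_{k=1}^m a_kN(s)^ke^{-ks\tau}.
$$

For any fixed $\alpha>0$, the proposed law is

$$
u_i(t)=-\alpha z_i(t)+\sum_{k=1}^m(\mathcal R_kv_i)(t-k\tau),\qquad v_i=z_i+\beta y_i, \tag{9}
$$

where $\mathcal R_k=a_k(s+\alpha)N^k$ are stable, proper rational filters.

**Remark 1 (Network information needed).** Apart from the source term, $v_i$ is the signal that is reinforced in [1]. The law requires no new links and no messages.

### 3.4 Cohesiveness with DSR

**Lemma 3 (Achievable cohesion).** Under Assumptions 1 and 2, for large $L$, the law (9) is $\Lambda$-stable and the network is exponentially stable. The source (5) produces a transition with

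$$
\text{spread}\le Ce^{-L},\qquad T_s\le(1+o(1))\frac{4L^2}{\pi^2c}.
$$

The peak input is $O(L^{-7/4})$. The $L^2$ gain from additive noise in $Y$ to $Z$ is at most $C$.

**Proof.** Equation (9) gives $\hat z_i=W\hat v_i$, so $G=\beta W/(1-W)$. This law is $\Lambda$-stable by Eq. (8). The matrix

$$
S(s)=\big[P(b)I+(1-P(b))\beta K\big]^{-1}
$$

is bounded by $C$ on $\overline{\mathbb C}_+$, because it is a fixed continuous function of $b$ on $|b|\le r_0$. The closed loop is a retarded delay equation whose characteristic function is $\det S^{-1}$ times a stable polynomial. It is therefore exponentially stable. The noise transfer matrix is $\beta WS$, and

$$
\hat Z=\beta WSK\mathbf 1\,\hat z_s,\qquad \hat z_s\mathbf 1-\hat Z=P(b)\,S\mathbf 1\,\hat z_s. \tag{10}
$$

Since $P(0)=0$, Eqs. (5) and (7) give

$$
|P(b)\hat z_s|\le C|b_0\hat z_s|=\frac{Ce^{-L}\Theta}{|1+\Theta s|^{3}} .
$$

Fourier inversion yields $\sup_t|z_i-z_s|\le Ce^{-L}$. Similarly, $|s\hat z_i|\le C|1+\Theta s|^{-2}$ yields $|u_i|\le C/\Theta$.

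It remains to bound the settling time of the source. From Eq. (5),

$$
\ln q(s)=-\sum_k\int_{\omega_1}^{\omega_0}\frac{s}{s+x\zeta_k}\frac{dx}{x}.
$$

Since $M\ln(\omega_0/\omega_1)=L$, the group delay of $q$ at zero frequency is

$$
T_0=\sum_k\int_{\omega_1}^{\omega_0}\frac{dx}{x^2\zeta_k}=(1+o(1))\frac{2L}{\pi\omega_0}=(1+o(1))\frac{4L^2}{\pi^2c}.
$$

The same formula gives $|\ln q(s)+T_0s|\le2L|s|^2/\omega_1^2$ for $|s|\le\omega_1/2$. Together with $|q|\le1$, this implies, for all real $\omega$,

$$
|q(j\omega)-e^{-j\omega T_0}|\le\min\{2,\,CL^3\omega^2\}.
$$

Replacing $q$ by $e^{-sT_0}$ in Eq. (5) gives the trajectory $z_*=1-(1+x)e^{-x}$, where $x=\max\{t-T_0,0\}/\Theta$. By Fourier inversion,

$$
\sup_t|z_s-z_*|\le\frac1{2\pi}\int\frac{\min\{2,CL^3\omega^2\}}{\Theta\omega^2}\,d\omega=O(L^{-1/4}).
$$

Since $8e^{-7}<0.01$, it follows that $T_s\le T_0+7\Theta$ and $|z_i|\le1+o(1)$. Finally, $z_s\to1$, and the errors $z_s-z_i$ tend to zero because their transforms are integrable. ∎

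## 4 Optimality analysis

This section shows that no linear law is asymptotically faster than DSR. The first step is a Bode-type bound on the attenuation available in a narrow band.

### 4.1 Attenuation allowed by the latency

**Lemma 4 (Narrow-band attenuation).** For each $c>\chi/\tau$ there is $\eta>0$, depending only on $c$, $\tau$ and $\rho$, with the following property. Suppose that

$$
b=a+e^{-s\tau}N,\qquad N\in H^\infty,\qquad |a|\ge\rho,\qquad \|b\|_\infty\le1 .
$$

Then every bounded measurable $p$ with $0\le p(\nu)\le\ln(1/|b(j\nu)|)$ satisfies $\int_{-\eta}^{\eta}p\,d\nu\le\pi c$.

**Proof.** Suppose that the integral is larger, and scale $p$ down so that it equals $\pi c$. Let

$$
g(t)=\frac1\pi\int_{-\eta}^{\eta}p(\nu)e^{j\nu t}d\nu,\qquad
\hat g(s)=\frac1\pi\int_{-\eta}^{\eta}\frac{p(\nu)}{s-j\nu}\,d\nu .
$$

The real part of $\hat g$ is the Poisson integral of $p$ restricted to $[-\eta,\eta]$. Hence $be^{\hat g}$ belongs to $H^\infty$ and has norm at most $1$. Since $[b]=aI$, Eq. (6) gives $\|e^{[\hat g]}\|\le1/\rho$.

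On the other hand, $|g(t)-c|\le c\eta\tau$ on $[0,\tau]$, so $\|[\hat g]-c[1/s]\|\le c\eta\tau^2$. By Lemma 1, $\|e^{c[1/s]}\|=\|e^{c\tau V}\|>1/\rho$. Continuity of the exponential gives a contradiction for small $\eta$. ∎

### 4.2 Least settling time

**Theorem 1 (Optimal cohesion with linear laws).** Under Assumptions 1 and 2,

$$
\lim_{\Delta\to0}\frac{T^*(\Delta)}{\ln^2(1/\Delta)}=\frac{4\tau}{\pi^2\chi}. \tag{11}
$$

For every $\epsilon>0$, DSR laws of the form (9) attain this limit within a factor $1+\epsilon$. Their number of delays and their $L^2$ noise gain remain bounded as $\Delta\to0$.

**Proof.** For the upper bound, apply Lemma 3 with $L=\ln(C/\Delta)$ and $c$ close to $\chi/\tau$.

For the lower bound, fix $c>\chi/\tau$ and take $\eta$ from Lemma 4. Consider any $\Lambda$-stable law and any transition with spread at most $\Delta$. All $o(1)$ terms below are independent of the law and the source.

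*Step 1: an uninformed agent.* Choose $i$ with $B_i=0$. Equation (1) gives $|y_i(t)|\le K_{ii}\Delta$. Set

$$
\mu=\min_{\lambda\in\Lambda}|\lambda|,\quad L=\ln\frac{2\mu}{K_{ii}\Delta},\quad \sigma_0=L^{-3},\quad \sigma=L^{-3/2},\quad f=\frac{\sigma_0}{2}\hat z_i .
$$

The function $H=-1/G$ omits $\Lambda$ and tends to $\infty$ as $\operatorname{Re}s\to\infty$. It therefore maps $\mathbb C_+$ into $\Omega$. By Eq. (2) and meromorphic continuation, $H\hat z_i=-\hat y_i$ on $\mathbb C_+$. Hence

$$
|f|\le1,\qquad |Hf|\le\mu e^{-L}\qquad(\operatorname{Re}s>\sigma_0). \tag{12}
$$

*Step 2: lifting the law to the disc.* Fix $s^*=2\sigma_0+\sigma+j\omega$ with $|f(s^*)|>e^{-L}$. Let $U$ be the component of $\{\operatorname{Re}s>\sigma_0,\ |f|>e^{-L}\}$ that contains $s^*$. By Eq. (12), $|H|<\mu$ on $U$.

The disc of radius $\mu$ about $0$ lies in $\Omega$, so it carries a branch $\psi$ of $\Phi^{-1}$ with $\psi(0)=0$. Let $b:\mathbb C_+\to\mathbb D$ be the lift of $H$ with $b(s^*)=\psi(H(s^*))$. Uniqueness of lifts gives $b=\psi\circ H$ on $U$. By the Schwarz lemma,

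$$
|b|\le|H|/\mu\le e^{-L}/|f|\qquad\text{on }U. \tag{13}
$$

For large $\operatorname{Re}s$, the function $H$ stays in an evenly covered neighborhood of $\infty$, and $1/H=O(e^{-\tau\operatorname{Re}s})$. Thus $b-a=O(e^{-\tau\operatorname{Re}s})$ for some $a\in\Phi^{-1}(\infty)$. In the remaining strip $|b-a|\le2$. Therefore $b=a+e^{-s\tau}N$ with $N\in H^\infty$ and $|a|\ge\rho$.

*Step 3: bounding the transform.* Let $p=L+\ln|f|$ on $U$, and $p=0$ elsewhere in $\operatorname{Re}s>\sigma_0$. This function is continuous and subharmonic, with $0\le p\le L$. By Eq. (13), $p\le\ln(1/|b|)$.

Write $p_0(\nu)=p(2\sigma_0+j\omega+j\nu)$. Lemma 4, applied to $b(s+2\sigma_0+j\omega)$, gives $\int_{-\eta}^\eta p_0\le\pi c$. The Poisson inequality gives

$$
-\ln|f(s^*)|=L-p(s^*)\ge\frac1\pi\int_{-\eta}^{\eta}\frac{\sigma\,(L-p_0(\nu))}{\sigma^2+\nu^2}\,d\nu .
$$

The kernel decreases with $|\nu|$. Under the constraints on $p_0$, the right side is therefore smallest when $p_0=L$ on $|\nu|\le\omega_0=\pi c/(2L)$ and $p_0=0$ elsewhere. For large $L$ one has $\omega_0<\eta$, and so

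$$
-\ln|f(s^*)|\ge\Gamma:=\frac{2L}{\pi}\Big(\arctan\frac{\sigma}{\omega_0}-\arctan\frac{\sigma}{\eta}\Big)=(1+o(1))\frac{4L^{1/2}}{\pi^2c}. \tag{14}
$$

Since $\Gamma\le L$, this also holds where $|f|\le e^{-L}$. Hence $|\hat z_i|\le2L^3e^{-\Gamma}$ on the entire line $\operatorname{Re}s=x:=2\sigma_0+\sigma$.

*Step 4: return to the time domain.* Convolve $z_i$ twice with the indicator of $[0,1]$. At time $T_s+2$ the result is at least $0.98$. Laplace inversion on $\operatorname{Re}s=x$ and Plancherel's identity give

$$
0.98\le e^{x(T_s+2)}\,2L^3e^{-\Gamma}\int_0^1e^{-2xt}dt\le2L^3e^{x(T_s+2)-\Gamma}.
$$

Consequently,

$$
T_s+2\ge\frac{\Gamma-3\ln L-1}{x}=(1+o(1))\frac{4L^2}{\pi^2c}.
$$

Since $L=\ln(1/\Delta)+O(1)$, letting $c\downarrow\chi/\tau$ proves Eq. (11). ∎

**Corollary 1 (Range-based limits).** Under Assumptions 1 and 2, let $0<\underline m<\overline m$ and $\kappa=\overline m/\underline m$.

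- If $\Lambda=[\underline m,\overline m]$, the limit (11) lies between $\tau(\sqrt\kappa-1)/\pi^2$ and $\tau\sqrt\kappa/\pi^2$.
- If $\Lambda$ is the disc with this interval as diameter, the limit lies between $\tau(\kappa-1)/\pi^2$ and $\tau\kappa/\pi^2$.

**Proof.** For the disc, $(H-\overline m)/(H-\underline m)$ maps $\Omega$ conformally onto $\mathbb C_+$ and sends $\infty,0$ to $1,\kappa$. Thus $\rho=(\kappa-1)/(\kappa+1)$, and Eq. (4) gives $4/\kappa\le\chi\le4/(\kappa-1)$. For the interval, use the square root of the same map. ∎

**Remark 2 (Three eigenvalues are needed).** If $\Lambda$ is a spectrum with one or two points, the limit is zero. Indeed, Section 3 then works for every $\rho\in(0,1)$, with

$$
F(x)=\frac x\rho\qquad\text{or}\qquad F(x)=\frac{\lambda_2}{\lambda_2-\lambda_1}\Big(1-(\lambda_1/\lambda_2)^{x/\rho}\Big),
$$

respectively.

**Remark 3 (Informed agents).** The lower bound uses the equation of only one uninformed agent. It remains valid if informed agents add arbitrary feedforward of the source, as they do in [1].

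## 5 Time-varying networks and nonlinear DSR

### 5.1 Lag of a network

Let the weights now be bounded, piecewise continuous functions of time. In this section $\|\cdot\|$ is the supremum over time and agents. The standard protocol is $u_i(t)=y_i(t-\tau)$. A network has *lag at most $h$* if, starting from rest,

$$
\dot E(t)=-K(t-\tau)E(t-\tau)+\xi(t)\quad\Longrightarrow\quad\|E\|\le h\|\xi\|. \tag{15}
$$

In particular, the standard protocol then trails a unit ramp by at most $h$.

**Remark 4 (Networks with finite lag).** Call a network jointly connected if, in every window of some fixed length, the source reaches all agents through edges whose integrated weight exceeds a fixed positive threshold. Without latency, such a network is uniformly exponentially stable [17], so it has a finite lag $h_0$.

Let $\bar k$ bound the induced $\infty$-norm of $K(t)$. Treating $E(t)-E(t-\tau)$ as a disturbance gives

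$$
\|E\|\le h_0\big(\bar k\tau\|\dot E\|+\|\xi\|\big),\qquad \|\dot E\|\le\bar k\|E\|+\|\xi\|
$$

on every finite horizon. Hence the lag remains finite if $h_0\bar k^2\tau<1$.

For any $\tau$, a fixed network satisfying Assumption 1 has finite lag once all agents scale $y_i$ by a small gain $\epsilon$. This is because $s+\epsilon\lambda e^{-s\tau}$ has no zero in $\overline{\mathbb C}_+$ when $\operatorname{Re}\lambda>0$ and $\epsilon$ is small.

Now reinforce the standard protocol with each agent's own past:

$$
u_i(t)=y_i(t-\tau)+\mathcal D[z_i](t). \tag{16}
$$

**Lemma 5 (Weak reinforcement).** Let $\mathcal D$ be a function of finitely many present and delayed samples. Suppose that it vanishes on constants and has Lipschitz constant at most $1/(2h)$ in the supremum norm. On any network with lag at most $h$, a Lipschitz source and an input disturbance $\xi$ give

$$
\|Z-z_s\mathbf 1\|\le2h\big(\|\mathcal D[z_s]-\dot z_s\|+\|\xi\|\big). \tag{17}
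$$

The error decays exponentially if $\dot z_s$ and $\xi$ eventually vanish. For $\xi=0$ and any continuous source,

$$
\|Z\|\le2\|Z^0\|, \tag{18}
$$

where $Z^0$ is the response of the standard protocol.

**Proof.** The error $E=Z-z_s\mathbf 1$ solves the equation in (15) with forcing

$$
(\mathcal D[Z]-\mathcal D[z_s]\mathbf 1)+(\mathcal D[z_s]-\dot z_s)\mathbf 1+\xi .
$$

On every finite horizon the first term is at most $\|E\|/(2h)$, which gives Eq. (17).

If $\dot z_s$ and $\xi$ eventually vanish, then $\tilde E=e^{\epsilon t}E$ solves the same equation with forcing at most $(1/(2h)+O(\epsilon))\|\tilde E\|$ plus a constant. Thus $\tilde E$ is bounded for small $\epsilon>0$.

Finally, $Z-Z^0$ solves that equation with forcing $\mathcal D[Z]$. Hence $\|Z-Z^0\|\le\|Z\|/2$ on every finite horizon, which gives Eq. (18). ∎

The lower bounds below use chains and rings with weight $w_0=1/(e\tau)$. For this weight, the fundamental solution of $\dot x=-w_0x(t-\tau)$ is nonnegative [18] and has integral $1/w_0$. Therefore

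$$
\dot x=-w_0x(t-\tau)+\xi\quad\Longrightarrow\quad\|x\|\le e\tau\|\xi\|. \tag{19}
$$

Consequently, a directed chain of $n$ agents with weights $w_0$ has lag at most $ne\tau$ and satisfies $\|Z^0\|\le\|z_s\|$.

### 5.2 Linear DSR with Chebyshev-spaced delays

Choose the delays

$$
\theta_k=4hm^2\sin^2\frac{k\pi}{2m},\qquad 0\le k\le m .
$$

Let $\mathcal D_m[z](t)=\sum_kc_kz(t-\theta_k)$ be the derivative at $t$ of the polynomial of degree at most $m$ through these samples. For $m=1$ this has the form of the momentum term in [1].

**Theorem 2 (Cohesion in time-varying networks).**

(i) Let $m\ge3$, and let the source be a unit step passed through $m+1$ moving averages of length $16hm$. On every network with lag at most $h$, the law (16) with $\mathcal D=\mathcal D_m$ produces a transition with

$$
\text{spread}\le e^{-m},\qquad T_s\le16hm(m+1).
$$

(ii) Let $h\ge2e\tau$. There is a fixed network with lag at most $h$ on which the following holds for all sufficiently small $\Delta$. Every linear law that stabilizes all fixed networks with lag at most $h$ needs $T_s\ge\frac{h}{27}\ln^2(1/\Delta)$ to achieve spread at most $\Delta$.

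**Proof.** (i) The Lagrange formula shows that $c_k$ has sign $(-1)^k$. The samples are the extremal points of the Chebyshev polynomial of degree $m$ on an interval of length $4hm^2$. Applying $\mathcal D_m$ to that polynomial, as in Markov's inequality, gives

$$
\sum_k|c_k|=\frac{2m^2}{4hm^2}=\frac1{2h}.
$$

Thus Lemma 5 applies.

The source satisfies $\|z_s^{(m+1)}\|\le2^m/(16hm)^{m+1}$. The identity $\prod_{k=1}^m\sin^2(k\pi/2m)=4m/4^m$ gives $\prod_{k=1}^m\theta_k=4m(hm^2)^m$. By the interpolation remainder and $m!\ge(m/e)^m$,

$$
\|\mathcal D_m[z_s]-\dot z_s\|\le\frac{\|z_s^{(m+1)}\|}{(m+1)!}\prod_{k=1}^m\theta_k\le\frac{(e/8)^m}{4hm}\le\frac{e^{-m}}{4hm}.
$$

Hence $\|Z-z_s\mathbf 1\|\le e^{-m}/(2m)<0.02$. The source equals $1$ after time $16hm(m+1)$, which proves the claim.

(ii) Let $\Pi$ be a cyclic shift of any size, and consider the ring $K=w_0(I-\vartheta\Pi)$. By Eq. (19), its lag is at most $e\tau/(1-\vartheta)$. This is at most $h$ for $0\le\vartheta\le1-e\tau/h$.

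The eigenvalues of these rings are dense in the disc

$$
\Lambda=\{|\lambda-w_0|\le w_0(1-e\tau/h)\}.
$$

The nonconstant function $H=-1/G$ has open image, so it omits this entire disc. The law is therefore $\Lambda$-stable.

For this disc $\rho=1-e\tau/h$, and Eq. (4) gives $\chi\le2e\tau/(h-e\tau)$. The two-agent chain has lag at most $h$ and spectrum $\{w_0\}\subset\Lambda$. Theorem 1 applies to it, with

$$
\frac{4\tau}{\pi^2\chi}\ge\frac{2(h-e\tau)}{e\pi^2}\ge\frac{h}{e\pi^2}>\frac h{27}.\qquad∎
$$

### 5.3 Nonlinear DSR with two delays

A linear law that follows one transition must also follow all superpositions of its time shifts. A nonlinear law can instead carry an internal model, in the spirit of [19], of a small family of transitions. The family used here consists of logistic curves, whose slope is determined by three samples.

Let $\theta=17h$, $\delta_1=z(t)-z(t-\theta)$ and $\delta_2=z(t-\theta)-z(t-2\theta)$. Define

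$$
\mathcal D_*[z](t)=\frac{2\ln2}{3\theta}\big(\delta_1+\phi(\delta_1,\delta_2)\big),\qquad
\phi=\begin{cases}\delta_1^2/\delta_2,&|\delta_1|<2|\delta_2|,\\ 4\delta_2,&\text{otherwise.}\end{cases} \tag{20}
$$

This law does not depend on $\Delta$, or on the size, direction or starting time of the maneuver.

**Theorem 3 (Optimal order with nonlinear laws).**

(i) For every $0<\Delta\le0.03$ there is a monotone source such that, on every network with lag at most $h$, the law (16) with $\mathcal D=\mathcal D_*$ produces a transition with

$$
\text{spread}\le\Delta,\qquad T_s\le34h\log_2(3/\Delta).
$$

The law satisfies Eqs. (17) and (18).

(ii) Let $h\ge2e\tau$. Consider any well-posed causal law common to all agents, possibly nonlinear and time-varying. Suppose that it satisfies Eq. (18) for all continuous sources on all networks with lag at most $h$. Then, on one such network, every transition with spread at most $\Delta$ has

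$$
T_s\ge\frac{h}{3e}\log_2\frac{0.49}{\Delta}.
$$

**Proof.** (i) The function $\phi$ is continuous and piecewise smooth, and both partial derivatives are bounded by $4$. Hence $\mathcal D_*$ has Lipschitz constant at most

$$
\frac{2\ln2}{3\theta}(2+8+8)<\frac1{2h},
$$

and Lemma 5 applies.

Let $T=34h\log_2(3/\Delta)$, $x=2^{(t-T/2)/\theta}$ and $\ell(t)=x/(1+x)$. For this curve,

$$
\delta_1=\frac{x/2}{(1+x)(1+x/2)},\qquad \delta_2=\frac{x/4}{(1+x/2)(1+x/4)} .
$$

Thus $0<\delta_1<2\delta_2$, and

$$
\delta_1+\frac{\delta_1^2}{\delta_2}=\frac{3x}{2(1+x)^2}.
$$

It follows that $\mathcal D_*[\ell]=\dot\ell$ exactly. By homogeneity, the same identity holds for $\tilde z=(\ell-\ell(0))/(\ell(T)-\ell(0))$.

Let $z_s$ equal $\tilde z$ on $[0,T]$, with value $0$ before and $1$ after. Put $\epsilon=2^{-T/(2\theta)}=\Delta/3$. Then

$$
\|z_s-\tilde z\|\le\frac{\epsilon}{1-\epsilon},\qquad \|\dot z_s-\dot{\tilde z}\|\le\frac{\ln2}{\theta}\,\frac{\epsilon}{1-\epsilon},
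$$

with suprema over all real $t$. Equation (17) gives

$$
\|Z-z_s\mathbf 1\|\le\Big(1+\frac{2\ln2}{17}\Big)\frac{\epsilon}{1-\epsilon}\le1.1\epsilon<0.02 .
$$

Hence the spread is at most $2.2\epsilon<\Delta$, and $T_s\le T$.

(ii) Take the chain with $n=\lfloor h/(e\tau)\rfloor\ge2$ agents. Put $t_0=(n-1)\tau$, so that $t_0\ge h/(3e)$. Agents $2,\dots,n$ form a chain whose source is $z_1$, and $z_n(t)$ depends on this source only up to time $t-t_0$.

Let $\bar z(t)=\sup_{t'\le t}|z_1(t')|$. Freezing the source after time $t-t_0$ and applying Eq. (18) gives $|z_n(t)|\le2\bar z(t-t_0)$. The bound on the spread then gives

$$
\bar z(t)\le2\bar z(t-t_0)+\Delta .
$$

Since $\bar z=0$ for $t\le0$, iteration yields $0.98\le\bar z(T_s)\le2^{1+T_s/t_0}\Delta$. ∎

By Remark 4, part (i) applies to every network in Theorem 1 after a common scaling of the gain. On each of them, nonlinear DSR is faster than every stabilizing linear law by a factor that grows at least in proportion to $\ln(1/\Delta)$.

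## 6 Example and discussion

### 6.1 Example system

The six-agent example in [1] has the distinct eigenvalues $1,3,4$. The map $x=(H-1)/(3H-9)$ sends them to $0,\infty,1$, and sends the negative real axis to $[1/9,1/3]$.

The elliptic modular function lifts this segment to the imaginary axis of the upper half-plane. The height at $x$ is $\mathsf K(1-x)/\mathsf K(x)$, where $\mathsf K$ is the complete elliptic integral of the first kind with parameter $x$. The two end heights are approximately $1.563$ and $1.170$. Their difference divided by their sum gives $\rho\approx0.144$.

Equation (4) and the bound $\|e^{\chi V}\|\ge\langle e^{\chi V}1,1\rangle=\sum_k\chi^k/(k!(k+1)!)$ give $3.8<\chi<5.2$. The limit (11) for this network therefore lies between $0.07\tau$ and $0.11\tau$.

### 6.2 Limitations and future work

Theorem 1 is asymptotic, and the order of the filters in Eq. (9) grows like $\ln^2(1/\Delta)$. The laws in Section 5 have explicit guarantees at finite $\Delta$, but their constants are not sharp. Persistent disturbances add an error floor, which for those laws is bounded by Eq. (17).

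The lower bounds assume a common law. They concern the spread over all time, whereas the measure in [1] stops at the settling time. Agent-dependent laws, and the exact constants for time-varying networks and nonlinear laws, remain open.

## 7 Conclusions

This work found the asymptotically least time in which a rooted network with a common linear law can make a cohesive transition under a latency. For networks with an uninformed agent and at least three distinct eigenvalues, that time is an explicit multiple of $\ln^2(1/\Delta)$, and multi-delay DSR attains it. The same order is achievable on time-varying networks with finite lag. A nonlinear DSR law with two delays reduces it to $\ln(1/\Delta)$, without additional information from the network.
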